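\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\CU}{C_{\mathrm U}}

\title{Shortening the Union Confidence Interval for Causal Effects with Invalid Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When at most $s$ of $L$ instruments are invalid, the union method of Kang, Lee, Cai and Small covers the causal effect with probability at least $1-\alpha$, and often with probability near one. This paper gives two methods that spend the unused error probability. For every data set, both return a subset of the union set. With Normal errors, both keep coverage $1-\alpha$ in finite samples, whatever the strength and correlation of the instruments. For nearly orthogonal instruments of comparable strength, we then determine how much can be gained. Suppose $s$ exceeds the true number of invalid instruments by at least $L^a$. If $a<1/2$, $s\le\sqrt{L/\log L}$ and the instruments are strong, the first method cuts the radius of the Anderson--Rubin union set from order $L^{1/4}$ standard errors to $\{1+o(1)\}\sqrt{(1-2a)\log L}$ standard errors. No subset of the union set with correct coverage does better, even in the constant. If $a>1/2$, the second method agrees, with probability tending to one, with the intersection of the union set and any other confidence set whose error rate is a fixed number below $\alpha$, so $\alpha$ need not be split between the two.
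\end{abstract}

Keywords: Admissibility; Anderson--Rubin test; Confidence interval; Instrumental variable; Invalid instrument.

\section{Introduction}

An instrumental variables analysis needs variables that are associated with the exposure, have no direct effect on the outcome, and are free of unmeasured confounding. The last two requirements are hard to defend for every candidate, particularly for genetic variants in Mendelian randomization. \citet{kang2020} assume only that at most $s$ of the $L$ candidates fail them. They compute a confidence set for each guess of the invalid instruments and report the union. Their main result, Theorem 3.1, is that the union has coverage at least $1-\alpha$. With the test of \citet{ar1949} and Normal errors, this holds in finite samples and at any instrument strength. However, the union is conservative when the bound $s$ is not attained. In their first simulation, where $L=10$ and $s=4$, the nominal 95\% Anderson--Rubin union has 100\% coverage when at most two instruments are invalid. Their Theorems 3.2 and 4.3 bring in a second test by splitting $\alpha$, and the result can then retain values that the original union excludes.

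Other methods replace the union altogether; see \citet{kang2024} for a review. \citet{guo2018} and \citet{wind2021} select the valid instruments, and their intervals rely on correct selection. \citet{guo2023} and \citet{mei2026} obtain large-sample coverage that allows for selection errors. In the related problem of a Normal mean with mean-shifted outliers, \citet{kotekal2024} find the minimax rate of estimation and \citet{wang2026} find the optimal order of length for adaptive intervals. None of these procedures is designed to lie inside the union set.

Our work is closest to results that enlarge the rejection region of a conservative test. \citet{berger1989} does so for linear inequalities on Normal means, and \citet{gkm2019} for the subvector Anderson--Rubin test. \citet{wangowen2019} show that a broad class of partial conjunction tests, the analogues of the union method for independent p-values, is inadmissible. They add a box where the p-values are all large, and \citet{perlman1999} have questioned the value of improvements of this type. \citet{lee2026} shows that profiling the Anderson--Rubin statistic over a compact set of direct effects is strictly conservative. To our knowledge, it was not known whether the union set can be shortened substantially without being lengthened for some data set, or by how much.

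We answer both questions. Our first method computes, for each guess of the invalid instruments, the conditional error probability that the union leaves unused, and spends it on a second test (Theorem \ref{thm:one}). Our second method spends it on an arbitrary confidence set (Theorem \ref{thm:two}). Now let $L$ grow, with nearly orthogonal instruments, and let the bound $s$ be too large by at least $L^a$. We show that the error probability that can be recovered is $L^{a-1/2-o(1)}$ for $a\le1/2$ and $\alpha-o(1)$ for $a>1/2$ (Theorem \ref{thm:level}). When $s\le\sqrt{L/\log L}$ and the instruments are strong, the first method is shorter than the union set by a factor of order $L^{1/4}/\sqrt{\log L}$, even if $s$ is too large by only one (Theorem \ref{thm:upper}). It does not use $a$, and it attains the best possible constant among all subsets of the union set with correct coverage (Theorem \ref{thm:lower}).

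\section{Setup}

\subsection{Notation}

Let $Y,D\in\mathbb R^n$ hold the outcomes and exposures. Let $Z$ be the $n\times L$ matrix of instruments, which we treat as fixed and of full rank, with columns scaled to unit length. Assume $N=n-L\ge2$. For $A\subseteq\{1,\ldots,L\}$, let $Z_A$ consist of the columns in $A$, let $P_A$ be the projection onto their span, and let $R_A=I-P_A$. We write $P_Z,R_Z$ when $A$ contains every column, and put $Q_A=P_Z-P_A$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\Phi$ is the standard Normal distribution function.

Fix $\alpha\in(0,1)$ and $1\le s\le L-1$, and let $v=L-s$. Our $s$ is $\bar s-1$ in \citet{kang2020}. The letters $B,B'$ always denote sets of exactly $s$ instruments.

\subsection{Model and the Union Method}

Except in Theorem \ref{thm:one}, which needs no distributional assumption, we use the model
\begin{equation}\label{eq:model}
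Y=Z\pi^*+D\beta^*+\epsilon,\qquad D=Z\gamma^*+\xi,
\end{equation}
where the pairs $(\epsilon_i,\xi_i)$ are independent $N(0,\Sigma)$ and $\Sigma$ is unknown and nonsingular. Let $\sigma^2=\mathrm{var}(\epsilon_i)$. The invalid instruments are $B^*=\{j:\pi_j^*\ne0\}$, and their number is $s^*\le s$. We call a confidence set \emph{honest} if it contains $\beta^*$ with probability at least $1-\alpha$ for all $(\beta^*,\pi^*,\gamma^*,\Sigma)$ with $s^*\le s$.

For $y\in\mathbb R^n$, the Anderson--Rubin statistic is
\[
\AR(y,B)=\frac{\|Q_By\|^2/v}{\|R_Zy\|^2/N}.
\]
In this and other functions of $y$, we write $\beta_0$ in place of $y$ when $y=Y-D\beta_0$. Let $H(\beta_0,B)$ be the hypothesis that $\beta^*=\beta_0$ and $B^*\subseteq B$. Under it, $\AR(\beta_0,B)$ has the $F_{v,N}$ distribution. Let $q$ and $q^+$ be the $1-\alpha$ and $1-\alpha/L$ quantiles of this distribution. The Anderson--Rubin union set is
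\[
\CU=\bigcup_B\{\beta_0:\AR(\beta_0,B)\le q\}.
\]
It is honest because some $B$ contains $B^*$.

\section{Method 1: Spending the Unused Error Within Each Subset}

\subsection{Procedure}

A union is conservative because a correct $B$ may reject $\beta^*$ while another subset retains it. We use the conditional probability of this event as the level of a second test. This follows the conditional rejection probability principle of \citet{muller2001} and is related to the improvement of dissonant closed tests by \citet{romano2011}.

Let $C(B)$ be a confidence set from any test statistic, with or without a pretest, and let $C=\bigcup_BC(B)$. Let $C^+(B)\supseteq C(B)$ be any larger set; its role is to discard subsets that fit very badly. Take a statistic $S=S(\beta_0,B)$, a function $\Delta(\beta_0,B)\ge0$ of $S$, and a p-value $p(\beta_0,B)$ such that, under $H(\beta_0,B)$,
\begin{align}
\Delta(\beta_0,B)&\le\pr\{\beta_0\in C\cap C^+(B),\ \beta_0\notin C(B)\mid S\},\label{eq:slack}\\
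\pr\{p(\beta_0,B)<u\mid S\}&\le u\qquad(0\le u\le1).\label{eq:pvalid}
\end{align}
Our first confidence set is
\begin{equation}\label{eq:one}
C^{(1)}=C\cap\bigcup_B\{\beta_0\in C^+(B):p(\beta_0,B)\ge\Delta(\beta_0,B)\}.
\end{equation}

\begin{theorem}\label{thm:one}
Suppose \eqref{eq:slack} and \eqref{eq:pvalid} hold. Then $C^{(1)}\subseteq C$, and for every $B\supseteq B^*$,
\[
\pr\{\beta^*\in C^{(1)}\}\ge\pr\{\beta^*\in C(B)\}.
\]
\end{theorem}

All proofs are in the Appendix. Taking $\Delta=0$ gives back the coverage theorem of \citet{kang2020}.

From now on, $C(B)$ and $C^+(B)$ are the Anderson--Rubin sets with critical values $q$ and $q^+$, so that $C=\CU$. We take $S=(P_By,\|R_By\|)$. Under $H(\beta_0,B)$ and given $S$, the vector $y$ is distributed as $y^U=P_By+\|R_By\|U$, where $U$ is uniform on the unit sphere in the range of $R_B$. Hence \eqref{eq:slack} holds with equality for
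\begin{equation}\label{eq:delta}
\Delta(y,B)=\pr_U\Big\{q<\AR(y^U,B)\le q^+,\ \min_{B'}\AR(y^U,B')\le q\Big\},
\end{equation}
which involves no unknown parameter.

\begin{corollary}\label{cor:inad}
For every $Z$, $s$ and $\alpha$, there is an honest set $C^{(1)}\subseteq\CU$ such that $\pr\{\beta_0\in C^{(1)}\}<\pr(\beta_0\in\CU)$ for every $\beta_0$ and every value of the parameters.
\end{corollary}

The level $\Delta$ can be sizeable with few instruments. Suppose the instruments are orthogonal and some $j\in B$ has $t$ statistic $d$ in the regression of $y$ on $Z_B$. Write $x=\AR(y^U,B)$. Exchanging $j$ for the best instrument outside $B$ gives a set $B'$ with
\[
\AR(y^U,B')\le(1-1/v)x+d^2(vx+N)/\{v(v+N)\}.
\]
For $n=1000$, $L=10$, $s=4$ and $\alpha=0.05$, the values in the simulation of \citet{kang2020}, this bounds $\Delta$ below by about $0.03$ when $d=0$ and about $0.02$ when $|d|=1$.

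\subsection{A Score Test With Finite-Sample Size}

To gain length, the second test should concentrate its power in the direction of $\gamma^*$. We use a version of the statistic of \citet{kleib2002} and handle the unknown endogeneity in the manner of \citet{bb1994}. With $y=Y-D\beta_0$ and $\rho\in\mathbb R$, let
\[
x_\rho=Q_B(D-\rho y),\qquad K(\rho)=\frac{x_\rho^Ty}{\|x_\rho\|\,\|R_Zy\|/\sqrt N},
\]
with $K(\rho)=0$ if $x_\rho=0$. Let $p_1(\rho)$ be the two-sided $t_{N-1}$ p-value for the hypothesis that $y$ has coefficient $\rho$ in the regression of $D$ on $(y,Z)$. Let $p_2(\rho)$ be the two-sided $t_N$ p-value of $K(\rho)$. Define
\begin{equation}\label{eq:score}
p(\beta_0,B)=\min\Big[1,\ 2\sup_\rho\min\{p_1(\rho),p_2(\rho)\}\Big].
\end{equation}

\begin{lemma}\label{lem:score}
The p-value \eqref{eq:score} satisfies \eqref{eq:pvalid} for every $\gamma^*$ and $\Sigma$.
\end{lemma}

\section{Method 2: Spending the Unused Error on Any Confidence Set}

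Let $C'$ be any confidence set with coverage at least $1-\eta$ whenever $s^*\le s$. It need not be a union or have any conditional property. The intersection $\CU\cap C'$ is not honest in general, because $\CU$ uses nearly all of $\alpha$ when $s$ instruments are grossly invalid. We therefore exempt from $C'$ the values of $\beta_0$ at which nearly all $s$ invalid instruments appear to be needed.

For an integer $1\le h\le s$, let
\[
d_h(y,B)=\min_{J\subseteq B,\,|J|=h}\frac{\|(P_B-P_{B\setminus J})y\|}{\hat\sigma_B},\qquad \hat\sigma_B=\frac{\|R_By\|}{\sqrt{n-s}}.
\]
This is small when some $h$ instruments can be dropped from $B$ with little loss of fit. For $\tau>0$, define the exempt set and our second confidence set by
\begin{equation}\label{eq:two}
X=\bigcup_B\{\beta_0:\AR(\beta_0,B)\le q^+,\ d_h(\beta_0,B)>\tau\},\qquad C^{(2)}=\CU\cap(C'\cup X).
\end{equation}
Let $\Delta_h(\tau)$ be the infimum of $\Delta(y,B)$ over all $y$ and $B$ with $d_h(y,B)\le\tau$. It depends only on $Z,s,\alpha,h$ and $\tau$.

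\begin{theorem}\label{thm:two}
Let $0<\tau\le\sqrt{n-s}$, $r>0$ and $0<\eta<1$, and suppose
\begin{equation}\label{eq:eta}
\eta\le\Delta_h(\tau+3r)\ \pr\{\chi^2_{n-s}\ge(n-s)/4\}\ \Phi\{\Phi^{-1}(\eta)+r\}.
\end{equation}
Then, for every $C'$ with coverage at least $1-\eta$, the set $C^{(2)}$ is honest and is contained in $\CU$.
\end{theorem}

Theorem 4.3 of \citet{kang2020} runs the union method at $\alpha_1$ and a second test at $\alpha-\alpha_1$. Theorem \ref{thm:two} leaves the union method at $\alpha$ and still gives $\eta$ to the second procedure. Like Theorem \ref{thm:one}, it does not assume that $s^*<s$.

\section{How Much Shorter Can the Union Set Be?}

\subsection{The Recovered Error Probability}

Let $L\to\infty$ with $\alpha$, $\beta^*$ and $\Sigma$ fixed. The remaining quantities may vary with $L$ in any way, subject to the conditions named in each theorem. Below, $M_1$ is a constant.
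\begin{itemize}
\item[(C1)] $s\le L/2$ and $n/L\to\infty$.
\item[(C2)] $\|Z^TZ-I\|\le M_1L^{-1/2}$, and $\max_j\gamma_j^{*2}\le M_1\|\gamma^*_{A^c}\|^2/L$ whenever $|A|\le2s$.
\item[(C3)] $\|Z\gamma^*\|^2/L\to\infty$.
\end{itemize}
The first part of (C2) holds for orthogonal instruments. It also holds, with probability tending to one, for independent Normal instruments when $n\ge L^2$. The second part says that no small group of instruments dominates the first stage, and it allows them all to be weak. Condition (C3) says that the concentration parameter per instrument diverges, at any rate. The sizes of the nonzero $\pi_j^*$ are unrestricted.

\begin{theorem}\label{thm:level}
Suppose (C1) and (C2) hold and $s-s^*\ge L^a$ for a fixed $a\in[0,1)$. Fix $\delta\in(0,\alpha)$ and let
\[
\eta_L=\begin{cases}L^{a-1/2-\delta},&a\le1/2,\\ \alpha-\delta,&a>1/2.\end{cases}
\]
\begin{itemize}
\item[(i)] With probability tending to one, $\Delta(\beta_0,B)\ge\eta_L$ for all $(\beta_0,B)$ with $\AR(\beta_0,B)\le q^+$.
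\item[(ii)] If $a>0$, there are $h,\tau,r$, depending only on $L,a,\delta$, such that \eqref{eq:eta} holds with $\eta=\eta_L$ for large $L$ and $\pr\{C^{(2)}=\CU\cap C'\}\to1$. If $a=0$, the same holds with $\eta=L^{-M_0}$ for an absolute constant $M_0$.
\end{itemize}
\end{theorem}

For $a>1/2$, part (ii) says that lying inside the union set is asymptotically free. Given any competing procedure with coverage $1-\alpha+\delta$, there is an honest set that always lies inside $\CU$ and, with probability tending to one, also lies inside the competitor. A wrong guess of $a$ does not affect its coverage.

\subsection{The Optimal Length}

We measure distance in units of $\se=\sigma/\|Z\gamma^*\|$, the usual standard error of two-stage least squares when all instruments are known to be valid.

\begin{theorem}\label{thm:upper}
Suppose (C1)--(C3) hold, $s\le L/\log L$, and $s-s^*\ge L^a$ for a fixed $a\in[0,1/2]$. Let $C^{(1)}$ use \eqref{eq:delta} and \eqref{eq:score}. For every $\delta>0$, with probability tending to one, all $\beta_0\in C^{(1)}$ satisfy
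\[
\frac{|\beta_0-\beta^*|}{\se}\le\sqrt{(1-2a)\log L}+\delta\Big(\sqrt{\log L}+\frac{s\log L}{\sqrt L}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose (C1) and (C3) hold, and let $\beta_0$ be a nonrandom sequence.
\begin{itemize}
\item[(i)] If $|\beta_0-\beta^*|/\se=o(L^{1/4})$, then $\pr(\beta_0\in\CU)\ge1-\alpha-o(1)$.
\item[(ii)] Fix $a\in[0,1/2)$ and $\delta\in(0,1)$, and suppose $s\ge L^a$. There is a sequence $\pi^*$ with $s-s^*=\lceil L^a\rceil$ such that every honest $C\subseteq\CU$ has $\pr(\beta_0\in C)\ge1-\alpha-o(1)$ whenever
\[
\frac{|\beta_0-\beta^*|}{\se}\le(1-\delta)\sqrt{(1-2a)\log L}.
\]
\end{itemize}
\end{theorem}

Suppose $s\le\sqrt{L/\log L}$ and $a<1/2$, and put $\ell=2\,\se\sqrt{(1-2a)\log L}$. By Theorem \ref{thm:upper}, the diameter of $C^{(1)}$ is at most $\{1+o(1)\}\ell$ with probability tending to one. Applying Theorem \ref{thm:lower}(ii) on both sides of $\beta^*$, every honest subset of $\CU$ has diameter at least $(1-\delta)\ell$ with probability at least $1-2\alpha-o(1)$ under that $\pi^*$. So, for $\alpha<1/2$, one procedure is asymptotically minimax among honest subsets of $\CU$ for all $a<1/2$ at once.

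The exponent $a-1/2$ in Theorem \ref{thm:level} is also sharp. For $0<b<1/2-a$, consider
\begin{equation}\label{eq:free}
C'=\bigcup_B\{\beta_0:\AR(\beta_0,B)\le q^+,\ p(\beta_0,B)\ge L^{-b}\}.
\end{equation}
Its error rate is at most $L^{-b}+\alpha/L$, and Lemma \ref{lem:radius} bounds its radius by $\{1+o(1)\}\se\sqrt{2b\log L}$. By Theorem \ref{thm:lower}(ii), no honest subset of $\CU$ lies inside it with probability tending to one.

\section{Discussion}

The Anderson--Rubin union set is inadmissible for every design. With many nearly orthogonal instruments, the possible improvement depends on how far $s$ overstates the number of invalid instruments, and it changes character when the excess is about $\sqrt L$. Some excess is necessary. If $s^*=s$ and the nonzero $\pi_j^*$ tend to infinity, the proof of Theorem \ref{thm:lower}(ii) shows that $\pr(\beta_0\in\CU\setminus C)\to0$ for every honest $C\subseteq\CU$.

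Our results have limits. Theorem \ref{thm:lower}(ii) concerns subsets of $\CU$, and \eqref{eq:free} shows that a procedure allowed to leave $\CU$ can be shorter when $s$ is small. The Anderson--Rubin versions of both methods use Normal errors. The size of the gain, unlike coverage, is proved only under (C2). Finally, both methods still range over all subsets $B$, and \eqref{eq:delta} requires numerical integration or a lower bound. We have not studied them by simulation.

\appendix
\section{Appendix}

\subsection{Finite-Sample Results}

\begin{proof}[Proof of Theorem \ref{thm:one}]
The inclusion is immediate. Fix $B\supseteq B^*$ and evaluate $p$ and $\Delta$ at $(\beta^*,B)$. Since $C(B)\subseteq C\cap C^+(B)$, \eqref{eq:slack} gives
\begin{equation}\label{eq:budget}
\pr\{\beta^*\in C\cap C^+(B)\}\ge\pr\{\beta^*\in C(B)\}+E(\Delta).
\end{equation}
On the event on the left, $C^{(1)}$ misses $\beta^*$ only if $p<\Delta$. As $\Delta$ is a function of $S$, \eqref{eq:pvalid} gives $\pr(p<\Delta)\le E(\Delta)$.
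\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inad}]
As in \citet{wangowen2019}, we reject where the fit is very good. Let $p(\beta_0,B)$ be the lower-tail $F_{v,N}$ p-value of $\AR(\beta_0,B)$. It depends only on the direction of $R_By$, so \eqref{eq:pvalid} holds and $C^{(1)}$ is honest.

Take a unit vector $y_0$ with $P_Zy_0=0$. Given $B$, choose $j\in B$ and $k\notin B$, and put $B'=(B\setminus\{j\})\cup\{k\}$ and $f=R_BZ_k/\|R_BZ_k\|$. Since $f^TZ_k\ne0$, we have $P_{B'}f\ne0$. For $u$ in the span of $f$ and $y_0$,
\[
\AR(u,B')=(1-\|P_{B'}f\|^2)\AR(u,B).
\]
So some unit vector $u_0$ in this span has $\AR(u_0,B')<q<\AR(u_0,B)<q^+$. These inequalities persist for $y^U$ when $y$ is near $y_0$ and $U$ is near $u_0$. Thus every $\Delta(y,B)$ is bounded away from zero near $y_0$, while every $\AR(y,B)$ tends to zero as $y\to y_0$. Hence $\beta_0\in\CU\setminus C^{(1)}$ when $Y-D\beta_0$ lies in a small neighborhood of $y_0$. This event has positive probability.
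\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Under $H(\beta_0,B)$, $y=Z\pi^*+\epsilon$. Let $\rho^*=\mathrm{cov}(\xi_i,\epsilon_i)/\sigma^2$. Then $D-\rho^*y=Z(\gamma^*-\rho^*\pi^*)+(\xi-\rho^*\epsilon)$ is independent of $y$. So $p_1(\rho^*)$ is uniform given $y$, and hence given $S$. Given $x_{\rho^*}$, the statistic $K(\rho^*)$ has the $t_N$ distribution and depends only on the direction of $R_B\epsilon$, which is independent of $S$. So $p_2(\rho^*)$ is also uniform given $S$. If $p(\beta_0,B)<u$, one of these two p-values is below $u/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Fix $B\supseteq B^*$, let $y=Y-D\beta^*$, and let $x=\pr\{d_h(y,B)\le\tau\}$. If $\beta^*\in\CU\cap C^+(B)$, then $C^{(2)}$ misses $\beta^*$ only if both $\beta^*\notin C'$ and $d_h(y,B)\le\tau$. By \eqref{eq:budget}, it suffices to show that $E\{\Delta(y,B)\}\ge\min(\eta,x)$.

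Put $G(x)=\Phi\{\Phi^{-1}(x)+r\}$. The Gaussian isoperimetric inequality \citep{borell1975} states that if a Borel set has probability $x$ under $N(\mu,\sigma^2I)$, its closed $r\sigma$-neighborhood has probability at least $G(x)$. Consider
\[
\psi(y)=\min_{J\subseteq B,\,|J|=h}\|(P_B-P_{B\setminus J})y\|-\tau\hat\sigma_B.
\]
Its two terms are $1$-Lipschitz functions of $P_By$ and $R_By$ respectively, so $\psi$ is $\sqrt2$-Lipschitz. Since $\pr(\psi\le0)=x$, we obtain $\pr(\psi\le\sqrt2r\sigma)\ge G(x)$.

The variable $\hat\sigma_B$ is independent of $P_By$. Given $P_By$, the events $\{\psi\le\sqrt2r\sigma\}$ and $\{\hat\sigma_B\ge\sigma/2\}$ are both lower bounds on $\hat\sigma_B$, so they are positively correlated. Their intersection therefore has probability at least $G(x)\,\pr\{\chi^2_{n-s}\ge(n-s)/4\}$. On it, $d_h(y,B)\le\tau+3r$. By \eqref{eq:eta},
\[
E\{\Delta(y,B)\}\ge\eta\,G(x)/G(\eta).
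\]
Now $G(0)=0$, and $G'(x)=\exp\{-r\Phi^{-1}(x)-r^2/2\}$ is positive and decreasing. Hence $G(x)/G(\eta)\ge\min(1,x/\eta)$, as required.
\end{proof}

\subsection{The Recovered Error Probability}

Below, $m$ and $M$ are positive constants that may change from line to line. We use the following standard facts. The $\chi_k^2$ density is at most $M/\sqrt k$ for $k\ge2$, and is at least $m/\sqrt k$ on any range $k+O(\sqrt k)$ for large $k$. Also,
\begin{equation}\label{eq:tail}
\pr(\chi_k^2>x)\le2^{k/2}e^{-x/4}.
\end{equation}
Under (C1), $q=1+O(L^{-1/2})$, $q^+=1+O(\sqrt{\log L/L})$ and $\sqrt L(q^+-q)\to\infty$.

The first lemma shows that $\Delta$ is large when $B$ contains instruments that explain less than the best noise coordinates would. The second shows that every plausible $B$ contains such instruments.

\begin{lemma}\label{lem:swap}
Suppose (C1) and the first part of (C2) hold. Fix $\delta>0$ and let $L$ be large.
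\begin{itemize}
\item[(i)] If $\tau^2\le2(1+\delta)\log L$, then $\Delta_1(\tau)\ge L^{-1/2-3\delta}$.
\item[(ii)] Let $h=\lceil L^b\rceil\le s$ for a fixed $b\in(0,1-\delta)$. If $\tau^2\le2(1-b-\delta)h\log L$, then $\Delta_h(\tau)\ge m\min(1,h/\sqrt L)$. If also $b>1/2$, then $\Delta_h(\tau)\to\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $h=1$ in case (i). Fix $y,B$ with $d_h(y,B)\le\tau$, attained at $J$, and rescale so that $\hat\sigma_B=1$. All bounds will be uniform in $y$ and $B$. Let $W$ be standard Normal in the range of $R_B$, and put $\lambda=\|W\|/\sqrt{n-s}$. By scale invariance, we may replace $y^U$ in \eqref{eq:delta} by $\tilde y=\lambda P_By+W$.

Let $V=R_BZ_{B^c}$ and $F=V(V^TV)^{-1/2}$. The columns of $F$ form an orthonormal basis of the range of $Q_B$. By (C2), both $\|P_BZ_{B^c}\|$ and $\|V^TV-I\|$ are $O(L^{-1/2})$, so $\|F-Z_{B^c}\|\le ML^{-1/2}$. Put $w=F^TW\sim N(0,I_v)$ and $\tilde\sigma^2=\|R_ZW\|^2/N$, which are independent. Let $T=vq\tilde\sigma^2$ and $T^+=vq^+\tilde\sigma^2$, and define
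\[
\mathcal I=\big\{|\tilde\sigma^2-1|\le L^{-1/2},\ T<\|w\|^2\le\min(T^+,T+h)\big\}.
\]
The first condition in $\mathcal I$ has probability tending to one, and it implies $T=v+O(\sqrt v)$ and $T^+-T\ge\sqrt L$. On $\mathcal I$ we have $q<\AR(\tilde y,B)\le q^+$, $\|w\|^2=O(L)$ and $\lambda=1+o(1)$.

Let $J'\subseteq B^c$ index the $h$ largest $|w_k|$, and let $B'=(B\setminus J)\cup J'$. The vector $z=(P_B-P_{B\setminus J})\tilde y$ is orthogonal to the columns of $F$ and has norm at most $\lambda\tau$. Since $P_Z\tilde y=P_{B\setminus J}\tilde y+z+Fw$,
\[
\|Q_{B'}\tilde y\|\le\|z+Fw-Z_{J'}w_{J'}\|\le\big(\lambda^2\tau^2+\|w\|^2-\|w_{J'}\|^2\big)^{1/2}+ML^{-1/2}\|w_{J'}\|.
\]
Squaring and using $\tau^2=O(L)$, we obtain on $\mathcal I$
\begin{equation}\label{eq:swap}
\|Q_{B'}\tilde y\|^2\le T+h+\{1+o(1)\}\tau^2-\|w_{J'}\|^2+M\|w_{J'}\|.
\end{equation}
The event in \eqref{eq:delta} occurs whenever $\mathcal I$ does and the right side of \eqref{eq:swap} is at most $T$.

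In case (ii), the number of $k$ with $w_k^2>2(1-b-\delta/2)\log L$ is binomial with mean $L^{b+\delta/2+o(1)}$. By Chernoff's bound it is at least $h$, except with probability at most $\exp(-L^b)$. When it is at least $h$, the right side of \eqref{eq:swap} is at most $T$. So $\Delta(y,B)\ge\pr(\mathcal I)-\exp(-L^b)$. The density bound gives $\pr(\mathcal I)\ge m\min(1,h/\sqrt L)$. If $b>1/2$, then $\pr(\|w\|^2>T+h)\to0$, so $\pr(\mathcal I)=\alpha-\alpha/L-o(1)$. Since $\Delta\le\alpha$, this proves (ii).

In case (i), let $\mathcal A_k=\{0<w_k^2-2(1+2\delta)\log L\le1\}$, which has probability $u=L^{-1-2\delta+o(1)}$. On $\mathcal I\cap\mathcal A_k$, the right side of \eqref{eq:swap} is at most $T$. Conditioning on $\tilde\sigma$ and on one or two coordinates of $w$, the density bounds give
\[
\pr(\mathcal I\cap\mathcal A_k)\ge mu/\sqrt L,\qquad\pr(\mathcal I\cap\mathcal A_k\cap\mathcal A_l)\le Mu^2/\sqrt L\quad(k\ne l).
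\]
As $vu\to0$, Bonferroni's inequality yields $\Delta(y,B)\ge(mvu-Mv^2u^2)/\sqrt L\ge L^{-1/2-3\delta}$.
\end{proof}

For the remaining proofs, write $(\epsilon,\xi)=\Xi\Sigma^{1/2}$, where $\Xi$ is an $n\times2$ standard Normal matrix. For a given $\beta_0$, put
\[
t=\beta^*-\beta_0,\qquad\theta=\pi^*+t\gamma^*,\qquad e=\epsilon+t\xi,\qquad\sigma_t^2=\mathrm{var}(e_i),\qquad\rho_t=\mathrm{cov}(\xi_i,e_i)/\sigma_t^2.
\]
Then $y=Z\theta+e$, and $e$ is $\sigma_t\Xi$ times a unit vector. Thus bounds on $\Xi$ hold for all $\beta_0$ at once. By Chebyshev's inequality, with probability tending to one,
\begin{equation}\label{eq:good}
\|\Xi^TP_Z\Xi-LI\|\le\sqrt{L\log L},\qquad\|\Xi^TR_Z\Xi-NI\|\le\sqrt{N\log L}.
\end{equation}
Also, $\theta$ equals $t\gamma^*$ outside $B\cup B^*$, so (C2) gives
\begin{equation}\label{eq:dense}
t^2\|\gamma^*\|^2\le Lt^2\max_j\gamma_j^{*2}\le M_1\|\theta_{B^c}\|^2\le M\|Q_BZ\theta\|^2.
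\end{equation}

\begin{lemma}\label{lem:spare}
Suppose (C1) and (C2) hold and $s-s^*\ge L^a$ with $a\in[0,1)$. With probability tending to one,
\[
d_h(\beta_0,B)^2\le\{2(1-a)+o(1)\}h\log L
\]
uniformly over $h\le\lceil L^a/2\rceil$ and all $(\beta_0,B)$ with $\AR(\beta_0,B)\le q^+$.
\end{lemma}

\begin{proof}
Let $\kappa^2=2(1-a)\log L+2\log\log L$. Each $\|\Xi^TZ_j\|^2$ is $\chi_2^2$, so the number of $j$ with $\|\Xi^TZ_j\|>\kappa$ has mean $L^a/\log L$. With probability tending to one, this number is below $L^a/2$ and \eqref{eq:good} holds. Work on this event.

Every $B$ contains at least $L^a$ valid instruments. It therefore contains a set $J$ of $h$ valid instruments with $|Z_j^Te|\le\sigma_t\kappa$ for $j\in J$. If $\AR(\beta_0,B)\le q^+$, then $\|Q_BZ\theta\|\le\|Q_By\|+\|P_Ze\|\le M\sigma_t\sqrt L$. By \eqref{eq:dense}, $\|\theta_{B^c}\|\le M\sigma_t\sqrt L$, and $|\theta_j|\le M\sigma_t$ for valid $j$.

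The least squares coefficients $\hat\theta$ of $y$ on $Z_B$ satisfy
\[
\hat\theta-\theta_B-Z_B^Te=(Z_B^TZ_B)^{-1}Z_B^TZ_{B^c}\theta_{B^c}+\{(Z_B^TZ_B)^{-1}-I\}Z_B^Te.
\]
By (C2), the right side has norm at most $M\sigma_t$. Hence
\[
\|(P_B-P_{B\setminus J})y\|\le\|Z_J\hat\theta_J\|\le\{1+o(1)\}\sigma_t\sqrt h(\kappa+M).
\]
Finally, $\hat\sigma_B^2\ge\|R_Zy\|^2/(n-s)=\{1+o(1)\}\sigma_t^2$ by \eqref{eq:good} and (C1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:level}]
Suppose $a>0$. Choose $b$ with $\max(0,a-\delta)<b<a$, and with $b>1/2$ if $a>1/2$. Set
\[
h=\lceil L^b\rceil,\qquad\tau^2=(2-a-b)h\log L,\qquad r=\log L.
\]
By Lemma \ref{lem:spare}, with probability tending to one, $d_h(\beta_0,B)\le\tau$ whenever $\AR(\beta_0,B)\le q^+$. Then $X$ is empty, and $\Delta(\beta_0,B)\ge\Delta_h(\tau+3r)$ for all such pairs. Since $r=o(\tau)$, Lemma \ref{lem:swap}(ii) applies to $\tau+3r$, with $(a-b)/4$ in place of $\delta$. It gives $\liminf\Delta_h(\tau+3r)/\eta_L>1$. The other two factors in \eqref{eq:eta} tend to one, because $|\Phi^{-1}(\eta_L)|=O(\sqrt{\log L})$. Also $\tau^2\le n-s$ for large $L$. This proves (i) and (ii).

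Suppose $a=0$. Part (i) follows from Lemma \ref{lem:spare} with $h=1$ and Lemma \ref{lem:swap}(i) with $\delta/3$ in place of $\delta$. For (ii), take $h=1$, $\tau^2=3\log L$ and $r=\sqrt{\log L}$. Again $X$ is empty with probability tending to one. Lemma \ref{lem:swap}(i) with $\delta=11$ gives $\Delta_1(\tau+3r)\ge L^{-34}$. For $\eta=L^{-M_0}$, concavity of $G$ gives $G(\eta)/\eta\ge G'(\eta)=L^{\sqrt{2M_0}-1/2+o(1)}$. So \eqref{eq:eta} holds if $M_0$ is large enough.
\end{proof}

\subsection{The Optimal Length}

\begin{lemma}\label{lem:radius}
Suppose (C1)--(C3) hold and $s\le L/\log L$. Let $\zeta=\sqrt{L\log L}+s\log L$, fix $b>0$, and let $p$ be given by \eqref{eq:score}. With probability tending to one, uniformly over $(\beta_0,B)$ with $\AR(\beta_0,B)\le q^+$ and $p(\beta_0,B)\ge L^{-b}$,
\[
|\beta_0-\beta^*|/\se\le\sqrt{2b\log L}+o(\zeta/\sqrt L).
\]
\end{lemma}

\begin{proof}
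Write $\mu=Z\gamma^*$, and let $\Pi_B$ be the projection onto the span of $Q_BZ\pi^*$ and $Q_B\mu$. There are at most $L^s$ sets $B$. By \eqref{eq:tail}, with probability tending to one, \eqref{eq:good} holds together with
\[
\max_B\big(\|P_B\Xi\|^2+\|\Pi_B\Xi\|^2\big)\le Ms\log L,\qquad\|\Xi^T\mu\|\le(\log L)^{1/4}\|\mu\|.
\]
Work on this event and write $Q=Q_B$. Then $\|\Xi^TQ\Xi-vI\|\le M\zeta$, and $\zeta=O(L)$.

We first use the condition $\AR(\beta_0,B)\le q^+$. It gives
\[
\sigma_t^2(v+M\zeta)\ge\|Qy\|^2\ge\|QZ\theta\|^2-M\sigma_t\sqrt\zeta\,\|QZ\theta\|+\sigma_t^2(v-M\zeta).
\]
So $\|QZ\theta\|^2\le M\sigma_t^2\zeta$, and \eqref{eq:dense} gives $t^2\|\mu\|^2\le M\sigma_t^2\zeta$. As $\sigma_t\le M(1+|t|)$ and $\zeta/\|\mu\|^2\to0$, it follows that $t\to0$ and $\sigma_t\to\sigma$ uniformly. Consequently,
\begin{equation}\label{eq:forms}
\|QZ\pi^*\|\le M\sqrt\zeta,\qquad y^TQy=v\sigma_t^2+O(\zeta),\qquad\xi^TQy=v\rho_t\sigma_t^2+O(\zeta).
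\end{equation}

Next we use $p(\beta_0,B)\ge L^{-b}$. Some $\rho$ has both $p_1(\rho)$ and $p_2(\rho)$ at least $L^{-b}/4$. A Student variable with $k$ degrees of freedom exceeds $x$ in absolute value with probability at most $2(1+x^2/k)^{-k/2}$. So both $t$ statistics are at most $\{1+o(1)\}\sqrt{2b\log L}$ in absolute value. By \eqref{eq:good}, the estimated coefficient of $y$ in the regression of $D$ on $(y,Z)$ is $\rho_t+O(\sqrt{\log L/N})$, with standard error $O(N^{-1/2})$. Hence $\rho-\rho_t=O(\sqrt{\log L/N})$. Since $x_\rho=Q\mu+Q(\xi-\rho y)$, \eqref{eq:forms} gives
\begin{equation}\label{eq:xrho}
x_\rho^Ty=\mu^TQy+O(\zeta),\qquad\|x_\rho\|=\|Q\mu\|+O(\sqrt L).
\end{equation}

It remains to evaluate $\mu^TQy$. For $|A|\le2s$, (C2) gives
\[
\|P_A\mu\|\le M\|Z_A^TZ\gamma^*\|\le M\big(\|\gamma_A^*\|+L^{-1/2}\|\gamma^*\|\big)\le M\sqrt{s/L}\,\|\mu\|.
\]
In particular, $\|Q\mu\|$ and $\|x_\rho\|$ are both $\{1+o(1)\}\|\mu\|$. The vector $QZ\pi^*$ lies in the span of $Z_{B\cup B^*}$, so
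\begin{align*}
\big|\mu^TQy-t\|Q\mu\|^2\big|&\le\|P_{B\cup B^*}\mu\|\,\|QZ\pi^*\|+\|P_B\mu\|\,\|P_Be\|+|\mu^Te|\\
&\le M\|\mu\|\big\{\sqrt{s\zeta/L}+(\log L)^{1/4}\big\}.
\end{align*}
The expression in braces is $o(\zeta/\sqrt L)$ because $s\le\zeta/\log L$ and $\zeta/\sqrt L\ge\sqrt{\log L}$. By (C3), $\zeta/\|\mu\|$ is also $o(\zeta/\sqrt L)$. With \eqref{eq:xrho} and \eqref{eq:good}, we conclude that
\[
K(\rho)=\{1+o(1)\}\,t/\se+o(\zeta/\sqrt L).
\]
The bound on $|K(\rho)|$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $\delta'\in(0,\alpha)$ with $\sqrt{2\delta'}<\delta$, and let $b=1/2-a+\delta'$. By \eqref{eq:one} and Theorem \ref{thm:level}(i), with probability tending to one, each $\beta_0\in C^{(1)}$ has a set $B$ with $\AR(\beta_0,B)\le q^+$ and $p(\beta_0,B)\ge L^{-b}$. Apply Lemma \ref{lem:radius} and $\sqrt{2b}\le\sqrt{1-2a}+\sqrt{2\delta'}$.
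\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In both parts, (C3) gives $t\to0$ and $\sigma_t\to\sigma$. Fix a set $B_0\supseteq B^*$ of size $s$. The statistic $\AR(\beta_0,B_0)$ is noncentral $F_{v,N}$, with noncentrality at most $t^2\|Z\gamma^*\|^2/\sigma_t^2=o(\sqrt L)$. So $\sqrt{v/2}\{\AR(\beta_0,B_0)-1\}$ tends in law to $N(0,1)$, as it does in the central case. Hence $\pr\{\AR(\beta_0,B_0)\le q\}\to1-\alpha$, which proves (i).

For (ii), let $g=\lceil L^a\rceil$, and give $\pi^*$ exactly $s-g$ nonzero entries, of a common size chosen below. Under the true law, $y=Y-D\beta_0$ is $N(Z\theta,\sigma_t^2I)$ and is independent of $D-\rho_ty$. Define a second law $\pr_0$ by changing the mean of $y$ to $Z\pi^*$ and leaving the law of $D-\rho_ty$ unchanged. Then $\pr_0$ belongs to model \eqref{eq:model}, with causal effect $\beta_0$, first-stage coefficients $(1-\rho_tt)\gamma^*$ and the same $\pi^*$. The Neyman--Pearson lemma gives, for every event $\mathcal A$,
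\begin{equation}\label{eq:np}
\pr(\mathcal A)\le\Phi\big[\Phi^{-1}\{\pr_0(\mathcal A)\}+|t|\,\|Z\gamma^*\|/\sigma_t\big].
\end{equation}

We now bound the coverage of $\CU$ under $\pr_0$. If $B\not\supseteq B^*$, then $\|Q_BZ\pi^*\|$ grows without bound with the size of the nonzero entries. Choose that size so large that, whenever $\sigma_t\le2\sigma$, all such $B$ have $\AR(\beta_0,B)>q$ with $\pr_0$-probability at least $1-1/L$. There are at most $L^g$ other sets $B$, and for each of them $\|(P_B-P_{B^*})y\|^2/\sigma_t^2$ is $\chi_g^2$. By \eqref{eq:tail}, these variables are all at most $10g\log L$ with $\pr_0$-probability at least $1-1/L$. In that case, for $B\supseteq B^*$,
\[
\|Q_By\|^2=\|Q_{B^*}y\|^2-\|(P_B-P_{B^*})y\|^2\ge\|Q_{B_0}y\|^2-10\sigma_t^2g\log L.
\]
Conditioning on $R_Zy$ and using the upper bound on the $\chi_v^2$ density, we obtain
\[
\pr_0(\beta_0\in\CU)\le1-\alpha+Mg\log L/\sqrt L+2/L.
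\]

If $C\subseteq\CU$ is honest, then $\pr_0(\beta_0\in C)\ge1-\alpha$. So the event $\mathcal A=\{\beta_0\in\CU\setminus C\}$ has $\pr_0(\mathcal A)\le L^{a-1/2+o(1)}$, and
\[
\Phi^{-1}\{\pr_0(\mathcal A)\}\le-\{1-o(1)\}\sqrt{(1-2a)\log L}.
\]
By assumption, $|t|\,\|Z\gamma^*\|/\sigma_t\le\{1-\delta+o(1)\}\sqrt{(1-2a)\log L}$. Hence \eqref{eq:np} gives $\pr(\mathcal A)\to0$, and part (i) completes the proof.
\end{proof}

\end{document}
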